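# Bridge-assisted electron transfer. Dependence on the number of orbitals.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare electron transfer across a disordered bridge with $n$ orbitals per site to transfer across the one-orbital (Anderson) bridge with the same distribution of site energies. The site matrices are independent, identically distributed, bounded and rotation invariant, and the rate is summed over the acceptor orbitals. Let $\beta$ be the hopping and $\Delta$ the distance from the highest site energy up to the tunneling energy. For $\Delta>2\beta$, no positive integer moment of the rate exceeds its one-orbital value. For $\Delta\ge 4\beta/\sqrt3$, the mean logarithm of the rate is at least its one-orbital value. Both statements hold for every $n$ and every length. If the site matrices are not scalar and $\Delta>4\beta/\sqrt3$, the decay coefficients of the mean and of the typical rate change strictly, in opposite directions.

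## I. Introduction

Long-range electron transfer in proteins and molecular wires often proceeds by tunneling through a bridge whose levels lie well away from the donor energy [1,2]. The rate falls exponentially with the length of the bridge, and its decay coefficient links a structural model to experiment. A real bridge is neither ordered nor built of single orbitals. Each unit carries several levels, whose energies and orientations vary along the chain.

Gudowska-Nowak, Papp and Brickmann [3] described this situation by Wegner's model [4], which places a random $n\times n$ matrix on every site. They computed the decay of the averaged end-to-end Green function at $n=\infty$. There the site matrices become free random variables and the coherent potential approximation (CPA) is exact [5]. In a footnote they proposed to carry the result over to finite $n$. This raises a question about the model itself: *with the distribution of site energies held fixed, do several orbitals per site transfer an electron better or worse than one?*

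For one orbital, noise is known to assist tunneling [6]. For several orbitals with Gaussian noise, Drogin has bounded the gaps between Lyapunov exponents [7], and Grabsch has determined these exponents in the continuum [8]. Comparisons between commuting and non-commuting randomness are known for sums. Arizmendi and Johnston compared the logarithmic potentials of free and classical convolutions [9]. Heinävaara treated all functions with a non-negative fourth derivative [10], and Kumar and Meka gave a finite-dimensional version for two matrices, one of them randomly rotated [11]. Those results concern the trace of a function of a sum. The bridge requires products of many matrices in arbitrary order, and also the typical size of an off-diagonal block. To our knowledge neither has been compared with the scalar case at finite $n$.

We find that the answer depends on what is measured. Take bounded, rotation invariant, non-scalar site matrices, and sum the rate over the acceptor orbitals. Let $\gamma_{\rm rate}$ and $\gamma_{\rm typ}$ be the decay coefficients of the mean and of the typical rate, and let $\gamma_{\rm Th}$ be the coefficient given by the Thouless integral. With the superscript $(1)$ marking the one-orbital bridge, we prove

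$$\gamma^{(1)}_{\rm rate}<\gamma_{\rm rate}\le\gamma_{\rm typ}<\gamma^{(1)}_{\rm typ}<\gamma_{\rm Th}.\tag{1}$$

The third inequality is proved for $\Delta>4\beta/\sqrt3\approx2.31\,\beta$. The others hold in the whole tunneling regime $\Delta>2\beta$. Additional orbitals thus lower the mean rate and raise the typical one.

Sections II and III introduce the model and the decay coefficients. Section IV proves an inequality for averaged products of rotated matrices and applies it to the mean rate. Section V treats the typical rate. Section VI returns to the averaged amplitude studied in [3].

## II. Bridge Hamiltonian, Green function and the reference chain.

In units $\beta=1$ the bridge is described by

$$H=\sum_{k=1}^N|k\rangle\langle k|\otimes V_k+\sum_{k=1}^{N-1}\big(|k\rangle\langle k+1|+hc\big)\otimes 1_n .$$

Throughout, the $V_k$ are independent and identically distributed, and their norms are bounded by a constant. They are either Hermitian with a $U(n)$-invariant law, or real symmetric with an $O(n)$-invariant law. In the second case all vectors below are real. The eigenvalues of one $V_k$ may be correlated in any way. We write $\mu$ for their averaged distribution, $\langle\cdot\rangle$ for the disorder average, and $\operatorname{tr}=n^{-1}\operatorname{Tr}$.

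By invariance, the average of any product of functions of the $V_k$ is a multiple of the identity. We call the noise *non-scalar* if, with positive probability, $V_k$ is not a multiple of the identity. In that case $V_1$ and $V_2$ fail to commute with positive probability, since no proper non-zero subspace is invariant under all rotations of a non-scalar matrix.

The tunneling energy $\epsilon$ always satisfies

$$\Delta=\epsilon-\max\operatorname{supp}\mu>2 .$$

Energies below the band reduce to this case by a change of signs. Put $X_k=\epsilon-V_k$ and $T_k=X_k^{-1}$, so that $0<T_k\le1/\Delta$. Define $\rho\in(0,1)$ by $\rho+1/\rho=\Delta$.

Let $G_{N1}$ be the end-to-end block of $(\epsilon-H)^{-1}$. Expansion in the hopping gives the absolutely convergent series

$$G_{N1}=\sum_{\omega}W(\omega),\qquad W(\omega)=T_{\omega_m}\cdots T_{\omega_1}T_{\omega_0},\tag{2}$$

over nearest-neighbor walks on $\{1,\dots,N\}$ from $\omega_0=1$ to $\omega_m=N$. Successive elimination of the sites gives

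$$G_{N1}=g_N\cdots g_1,\qquad g_0=0,\quad g_k=(X_k-g_{k-1})^{-1},\tag{3}$$

with $0<g_k\le\rho$ for $k\ge1$. Splitting a bridge of $N+M$ sites after site $N$ gives

$$G_{N+M,1}=\tilde G_{M1}\,(1-g_N\tilde g)^{-1}G_{N1}.\tag{4}$$

Here $\tilde G_{M1}$ and $\tilde g$ are the end-to-end block and the first diagonal block for the last $M$ sites alone. The middle factor has norm at most $(1-\rho^2)^{-1}$.

For a scalar chain with $0<t_k\le1/\Delta$, eq. (3) becomes

$$F_N(t_1,\dots,t_N)=h_1\cdots h_N,\qquad h_0=0,\quad h_k=\frac1{1/t_k-h_{k-1}} .\tag{5}$$

This function increases in each argument. The *reference bridge* has $t_k=1/(\epsilon-v_k)$ with independent $v_k$ of law $\mu$. We write its amplitude as $F_N$, without arguments.

We shall use twice the rank-one formula

$$u^*(X_k-y\,uu^*)^{-1}u=\frac{\tau}{1-y\tau},\qquad \tau=u^*T_ku,\tag{6}$$

valid for unit vectors $u$ and $0\le y<\Delta$.

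## III. Kinetic rate and decay coefficients.

Let the donor be attached to an orbital $b$ of the first site, $\|b\|=1$, and the acceptor to an orbital $a$ of the last site. The effective coupling is proportional to $a^*G_{N1}b$ [2]. Summing its square over an orthonormal set of $n$ acceptor orbitals gives the electronic factor of the rate,

$$K_N=\|G_{N1}b\|^2 .$$

For an ordered bridge $K_N$ does not depend on $n$, and for the reference bridge it equals $F_N^2$. We define

$$\gamma_{\rm rate}=-\lim_{N\to\infty}\frac{\log\langle K_N\rangle}{2N},\qquad \gamma_{\rm typ}=-\lim_{N\to\infty}\frac{\langle\log K_N\rangle}{2N}.$$

Both limits exist. Invariance gives $\langle K_N\rangle=\langle\operatorname{tr}G_{N1}^*G_{N1}\rangle$. Hence (4) implies $\langle K_{N+M}\rangle\le C\langle K_N\rangle\langle K_M\rangle$, with $C=n^2(1-\rho^2)^{-2}$. Subadditivity yields the first limit, together with

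$$\langle K_N\rangle\ge C^{-1}e^{-2\gamma_{\rm rate}N}.\tag{7}$$

By (4), $\log\|G_{N1}\|$ is also subadditive up to a constant. Its mean differs from $\frac12\langle\log K_N\rangle$ by an amount bounded in $N$. Indeed, $b$ may be replaced by a uniformly random unit vector, whose overlap with the leading singular vector has an integrable logarithm. This gives the second limit. By Kingman's theorem, $\gamma_{\rm typ}$ is the almost sure decay coefficient of $\|G_{N1}\|$. Jensen's inequality gives $\gamma_{\rm rate}\le\gamma_{\rm typ}$.

The third coefficient is the Thouless integral [12] over the density of states $\nu$,

$$\gamma_{\rm Th}=\int dE\,\nu(E)\log(\epsilon-E)=\lim_{N\to\infty}\frac{\langle\log\det(\epsilon-H)\rangle}{nN}.$$

It can be computed from the convergent expansion

$$\frac1n\log\det(\epsilon-H)=\sum_k\operatorname{tr}\log X_k-\sum_{m\ge1}\frac1m\sum_{\omega}\operatorname{tr}T_{\omega_m}\cdots T_{\omega_1},\tag{8}$$

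where $\omega$ runs over closed walks of $m$ steps. Since $\det G_{N1}=1/\det(\epsilon-H)$, one has $\gamma_{\rm Th}=\gamma_{\rm typ}$ for $n=1$.

## IV. Mean transfer. Products of rotated matrices.

The expansions (2) and (8) reduce our averages to those of words in the site matrices. Let $k_1,\dots,k_r$ be sites, with repetitions allowed. Let $f_1,\dots,f_r$ be non-negative, non-decreasing functions on $\operatorname{supp}\mu$. We shall prove

$$\big\|\big\langle f_r(V_{k_r})\cdots f_1(V_{k_1})\big\rangle\big\|\le\big\langle f_r(v_{k_r})\cdots f_1(v_{k_1})\big\rangle .\tag{9}$$

Word-by-word bounds of this type, for pairings, underlie Buchholz's operator Khintchine inequality [13]. The argument below handles any number of repetitions.

Condition on the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of each site matrix. Its eigenvectors may be taken to be the columns of an independent Haar matrix. Let $P^k_j$ project onto the first $j$ of them at site $k$. Then

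$$f(V_k)=\sum_{j=1}^n\big[f(\lambda_j)-f(\lambda_{j+1})\big]P^k_j,\qquad f(\lambda_{n+1}):=0,$$

with non-negative coefficients. A uniformly chosen eigenvalue $\lambda_J$ satisfies the same expansion, with $P_j^k$ replaced by the indicator of $J\le j$. It therefore suffices to show that, for $Q_i=P^{k_i}_{j_i}$,

$$\|\langle Q_r\cdots Q_1\rangle\|\le\prod_k\frac{m_k}{n},\qquad m_k=\min\{j_i:k_i=k\}.\tag{10}$$

Here and below the minimum of an empty set is $n$. Averaging over the eigenvalues, which are independent from site to site, then gives (9).

For a vector $\mathbf d=(d_k)$ with $1\le d_k\le n$, let $E_{\mathbf d}$ be the conditional average given all $P^k_j$ with $j\ge d_k$. It is an orthogonal projection on the Hilbert space of square integrable random vectors. The sites are independent and the conditions at one site are nested, so $E_{\mathbf d}E_{\mathbf d'}=E_{\max(\mathbf d,\mathbf d')}$. The choice $d_k\equiv n$ gives the full average.

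For $j<d_k$, invariance under rotations of the range of $P^k_{d_k}$ gives $E_{\mathbf d}[P^k_j]=(j/d_k)P^k_{d_k}$. Regarding $P_j^k$ as a multiplication operator, we obtain for every $j$

$$\|E_{\mathbf d}P^k_j\|^2=\|P^k_jE_{\mathbf d}\|^2\le\frac{\min(j,d_k)}{d_k}.\tag{11}$$

We now read the word from right to left, and average out each piece of information as soon as it is no longer needed. For $0\le i\le r$ put

$$d^-_k(i)=\min\{j_l:l\le i,\ k_l=k\},\qquad d^+_k(i)=\min\{j_l:l>i,\ k_l=k\}.$$

Let $\psi_i=Q_i\cdots Q_1b$ and $\chi_i=E_{\mathbf d^+(i)}\psi_i$. Thus $\chi_0=b$ and $\chi_r=\langle Q_r\cdots Q_1\rangle b$.

The vector $\psi_i$ is fixed by $E_{\mathbf d^-(i)}$, and so is $\chi_i$, because the conditional averages commute. Moreover $\mathbf d^+(i-1)\le\mathbf d^+(i)$, and $Q_i$ commutes with $E_{\mathbf d^+(i-1)}$. Consequently

$$\chi_i=E_{\mathbf d^+(i)}Q_i\chi_{i-1}=\big(E_{\mathbf d^+(i)}Q_i\big)\big(Q_iE_{\mathbf d^-(i-1)}\big)\chi_{i-1}.$$

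Applying (11) to both factors, with $k=k_i$, we find

$$\|\chi_i\|^2\le\frac{d^+_k(i-1)}{d^+_k(i)}\;\frac{d^-_k(i)}{d^-_k(i-1)}\;\|\chi_{i-1}\|^2 .$$

At each site both products of ratios telescope to $m_k/n$. This proves (10), and hence (9).

The function $v\mapsto1/(\epsilon-v)$ is positive and increasing, so (9) applies to every word in the $T_k$. For a positive integer $p$ we have $K_N^p\le b^*(G_{N1}^*G_{N1})^pb$. Inserting (2) and bounding each word gives

$$\langle K_N^p\rangle\le\langle F_N^{2p}\rangle .\tag{12}$$

To make the comparison strict we use, for Hermitian $A$ and $B$,

$$\operatorname{tr}ABAB=\operatorname{tr}A^2B^2-\tfrac12\operatorname{tr}|[A,B]|^2 .\tag{13}$$

In (8) the first sum has the same mean as for the reference bridge, and (9) bounds every closed walk. Each bond carries two closed walks of four steps that stay on it, and to these we apply (13). The result is

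$$\gamma_{\rm Th}\ge\gamma^{(1)}_{\rm typ}+\tfrac14\big\langle\operatorname{tr}|[T_1,T_2]|^2\big\rangle .\tag{14}$$

For the rate we use the renewal decomposition familiar from self-avoiding walks [14]. By (2), $\langle K_N\rangle$ is the sum of $\langle\operatorname{tr}W(\omega')^*W(\omega)\rangle$ over pairs of walks. Call a bond a *cut* if both walks cross it exactly once. The weight factorizes at a cut, because the part beyond it averages to a multiple of the identity. If $I_L$ is the total weight of pairs without cuts on $L$ sites, then

$$\langle K_N\rangle=\sum_{s\ge1}\ \sum_{L_1+\dots+L_s=N}I_{L_1}\cdots I_{L_s}.\tag{15}$$

By (9), $|I_L|\le I^{(1)}_L$. For non-scalar noise this is strict at $L=2$. Indeed, by Hölder's inequality and (13), the pair $\omega=\omega'=(1,2,1,2)$ has weight

$$\langle\operatorname{tr}|(T_2T_1)^2|^2\rangle\le\langle\operatorname{tr}(T_1^2T_2^2)^2\rangle<\langle\operatorname{tr}T_1^4T_2^4\rangle,$$

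and the last expression is its weight in the reference bridge.

Let $z=\exp(2\gamma^{(1)}_{\rm rate})$, the radius of convergence of the series with coefficients $\langle F_N^2\rangle$. By (15), $\sum_LI_L^{(1)}x^L<1$ for $0<x<z$, and hence $\sum_LI_L^{(1)}z^L\le1$. Therefore $\sum_L|I_L|z^L<1$, and (15) shows that $\sum_N\langle K_N\rangle z^N$ converges. By (7) this forces $\gamma_{\rm rate}>\gamma^{(1)}_{\rm rate}$. We have proved the following.

**Theorem 1.** *For the site matrices of Section II, inequality (9) holds for every $n$. If $\Delta>2$, then (12) holds for all positive integers $N$ and $p$, and (14) holds. If in addition the noise is non-scalar, then $\gamma^{(1)}_{\rm rate}<\gamma_{\rm rate}$ and $\gamma^{(1)}_{\rm typ}<\gamma_{\rm Th}$.*

## V. Typical transfer. Reduction to a scalar chain.

For independent isotropic matrices, following the direction of a propagated vector makes the growth factors independent [15]. The factors in (3) are dependent, but the same device produces a scalar chain that bounds the bridge from below in every realization.

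Let $w_0=b$, $w_k=g_kw_{k-1}$ and $u_k=w_k/\|w_k\|$. Define

$$y_k=u_{k-1}^*g_ku_{k-1},\qquad \tau_k=u_{k-1}^*T_ku_{k-1}.$$

Since $\|g_ku_{k-1}\|\ge y_k$, we have $\|w_N\|\ge y_1\cdots y_N$. The Cauchy–Schwarz inequality for the positive form $g_k$ gives the matrix inequality

$$g_k\ge\frac{g_ku_{k-1}u_{k-1}^*g_k}{y_k}=\frac{\|g_ku_{k-1}\|^2}{y_k}\,u_ku_k^*\ge y_k\,u_ku_k^* .$$

Inversion reverses the order of positive matrices, so (6) yields

$$y_{k+1}=u_k^*(X_{k+1}-g_k)^{-1}u_k\ge\frac1{1/\tau_{k+1}-y_k}.$$

Also $y_1=\tau_1$. Comparing with (5) by induction, we obtain

$$K_N\ge F_N(\tau_1,\dots,\tau_N)^2 .\tag{16}$$

The vector $u_{k-1}$ depends only on $V_1,\dots,V_{k-1}$. By invariance, the $\tau_k$ are therefore independent, each with the law of $\tau=b^*T_1b$.

The number $\tau$ is the mean of the spectral measure of $T_1$ in the state $b$. Draw $t$ from this measure. Then $t$ has the law of $1/(\epsilon-v)$, and its conditional mean given $\tau$ equals $\tau$. Furthermore

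$$D:=\langle(t-\tau)^2\rangle=\big\langle\|T_1b\|^2-(b^*T_1b)^2\big\rangle ,$$

which is positive exactly when the noise is non-scalar. So the chain in (16) is the reference bridge with each $t_k$ replaced by a conditional average.

As a function of a single argument, $F_N$ is proportional to $t_k/(1-\Sigma t_k)$. Here $\Sigma\in[0,2\rho]$ is the sum of the continued fractions of the two pieces adjacent to site $k$. Thus

$$\frac{\partial^2\log F_N}{\partial t_k^2}=-\frac{1-2\Sigma t_k}{t_k^2(1-\Sigma t_k)^2}.$$

For $t_k\le1/\Delta$ we have $2\Sigma t_k\le4\rho/\Delta$. This is at most 1 precisely when $\rho^2\le1/3$, that is, when $\Delta\ge4/\sqrt3$. In that range

$$\frac{\partial^2\log F_N}{\partial t_k^2}\le-\kappa,\qquad\kappa=\Delta(\Delta-4\rho)\ge0 .\tag{17}$$

If $\phi$ is non-decreasing and concave, $\phi(\log F_N^2)$ is then concave in each argument. We start from (16) and replace $\tau_k$ by $t_k$ one site at a time, using independent copies of the pair $(\tau,t)$. By the conditional Jensen inequality, no replacement increases the average. For $\log F_N$ itself, (17) shows that each replacement lowers it by at least $\kappa D/2$. This proves the next result.

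**Theorem 2.** *Let $\Delta\ge4/\sqrt3$. For all $n$, all $N$ and every non-decreasing concave function $\phi$,*

$$\langle\phi(\log K_N)\rangle\ge\langle\phi(\log F_N^2)\rangle .$$

*In particular $\langle K_N^{-s}\rangle\le\langle F_N^{-2s}\rangle$ for all $s>0$. Moreover*

$$\gamma_{\rm typ}\le\gamma^{(1)}_{\rm typ}-\tfrac12\kappa D .$$

*Hence $\gamma_{\rm typ}<\gamma^{(1)}_{\rm typ}$ for non-scalar noise and $\Delta>4/\sqrt3$.*

Theorems 1 and 2 give (1). All their non-strict inequalities become equalities for $V_k=v_k1_n$, so the reference bridge is the exact extremal case for every $n$.

## VI. Averaged amplitude and the free solution.

The quantity studied in [3] is the averaged amplitude, $\langle G_{N1}\rangle=A_N1_n$. Inequality (9) gives $|A_N|\le\langle F_N\rangle$. A lower bound needs a separate argument, since a product of positive matrices need not have a positive trace.

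For $0\le g\le\rho$, let $\Phi_k(g)$ be the average of $g_N\cdots g_{k+1}$ when the recursion (3) is started from $g_k=g$. Then $\Phi_N=1$, $\Phi_0(0)=A_N1_n$, and

$$\Phi_{k-1}(g)=\langle\Phi_k(g')\,g'\rangle,\qquad g'=(X_k-g)^{-1}.$$

Invariance gives $\Phi_k(UgU^*)=U\Phi_k(g)U^*$. Take for $U$ the reflection $1-2uu^*$, where $u$ is a unit eigenvector of $g$. It follows that $\Phi_k(g)$ is diagonal in any eigenbasis of $g$.

Put $\bar t=\int d\mu(v)/(\epsilon-v)$. Define $\eta_N=0$, $c_N=1$, and

$$\eta_{k-1}=\frac1{1/\bar t-\eta_k}\le\rho,\qquad c_{k-1}=c_k\eta_{k-1}.$$

We show by downward induction that $\Phi_k(g)$ is Hermitian and that $\Phi_k(g)\ge c_k(1-\eta_kg)^{-1}$. This is clear for $k=N$. Suppose it holds for $k$. Since $\Phi_k(g')$ commutes with $g'$, the matrix $\Phi_{k-1}(g)$ is Hermitian, and

$$\Phi_{k-1}(g)\ge c_k\langle(X_k-\eta_k-g)^{-1}\rangle .$$

If $gu=\lambda u$ with $\|u\|=1$, then $\eta_k+g\ge(\eta_k+\lambda)uu^*$. The right side of (6) is convex in $\tau$, and $\langle\tau\rangle=\bar t$. Hence

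$$u^*\Phi_{k-1}(g)u\ge\frac{c_k}{1/\bar t-\eta_k-\lambda}=\frac{c_{k-1}}{1-\eta_{k-1}\lambda}.$$

As $\Phi_{k-1}(g)$ is diagonal in the eigenbasis of $g$, this completes the induction. At $k=0$ we get $A_N\ge c_0=F_N(\bar t,\dots,\bar t)$. For $\Delta\ge4/\sqrt3$, the concavity (17) gives in turn $\log F_N(\bar t,\dots,\bar t)\ge\langle\log F_N\rangle$.

For the free solution the last restriction on $\Delta$ can be dropped. At $n=\infty$ the averaged Green function decays as $\zeta^N$, where $\zeta\in(0,1)$ solves the CPA equation [5]

$$\int\frac{d\mu(v)}{\epsilon-v-2\zeta}=\frac{\zeta}{1-\zeta^2}.\tag{18}$$

For the semicircle law this is the quartic equation of [3], with $G=\zeta/(1-\zeta^2)$, and $\gamma_\infty=-\log\zeta$ is the coefficient computed there.

In the reference bridge put $x_k=\epsilon-v_k$. Eq. (5) gives

$$\frac{1-\zeta h_k}{h_k}=x_k-\zeta-h_{k-1}=\frac1\theta+q,\qquad\theta=\frac1{x_k-2\zeta},\quad q=\zeta-h_{k-1}.$$

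The second derivative of $\log(1/\theta+q)$ with respect to $\theta$ is $(1+2q\theta)/[\theta^2(1+q\theta)^2]$. For $x_k$ in the convex hull of its range,

$$1+2q\theta=\theta(x_k-2h_{k-1})\ge\theta(\Delta-2)>0 ,$$

so the function is uniformly convex. The variable $\theta$ is independent of $h_{k-1}$, and $1/\langle\theta\rangle=1/\zeta-\zeta$ by (18). Unless $\mu$ is a point mass, Jensen's inequality therefore gives

$$\Big\langle\log\frac{1-\zeta h_k}{h_k}\Big\rangle\ge-\log\zeta+\langle\log(1-\zeta h_{k-1})\rangle+\delta,$$

with $\delta>0$ independent of $k$. On summing over $k$, the terms $\log(1-\zeta h_k)$ telescope and leave $\gamma^{(1)}_{\rm typ}\ge\gamma_\infty+\delta$. We collect these results.

**Theorem 3.** *Let $\Delta>2$. For all $n$ and $N$,*

$$F_N(\bar t,\dots,\bar t)\le A_N\le\langle F_N\rangle .$$

*If $\Delta\ge4/\sqrt3$, then also $A_N\ge\exp\langle\log F_N\rangle$. If $\mu$ is not a point mass, the CPA coefficient satisfies $\gamma_\infty<\gamma^{(1)}_{\rm typ}$ for every $\Delta>2$.*

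The harmonic mean $1/\bar t$ of $\epsilon-v$ is smaller than its arithmetic mean unless $\mu$ is a point mass. So at tunneling energies noise enhances the averaged amplitude for every $n$, relative to the ordered bridge with the mean site energy. The increase of the decay coefficient reported in [3] is reversed in this regime.

The free value itself is not a lower bound at finite $n$. Take $N=2$ and let $\mu$ give equal weights to $\pm1$. In the expansion of $A_2$ in powers of $1/\epsilon$, the first term not fixed by $\mu$ is $\epsilon^{-8}\langle\operatorname{tr}V_2V_1V_2V_1\rangle$. This average is $1$ for $n=1$ and $0$ for free variables. It is $-1/3$ for $U(2)$-rotations of $\operatorname{diag}(1,-1)$.

## VII. Conclusions

We have compared a bridge of bounded, rotation invariant site matrices with the Anderson bridge that has the same site energies. Throughout the tunneling regime, the extra orbitals can only lower the positive integer moments of the rate. For $\Delta\ge4\beta/\sqrt3$ they can only raise its mean logarithm and lower its negative moments. In that range the decay coefficient of a single long bridge lies between the mean-rate and the typical coefficients of the Anderson chain, whatever the value of $n$. For non-scalar noise and $\Delta>4\beta/\sqrt3$, the Thouless integral lies strictly on the other side of the Anderson value, and so predicts the wrong sign for the effect of the orbitals.

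The proof of (9) uses neither the geometry of the chain nor identical site laws. The moment bound (12) therefore extends to any network with non-negative hoppings on which the walk expansion converges for the highest site energies.

We have not proved Theorem 2 in the window $2\beta<\Delta<4\beta/\sqrt3$. The last statement of Theorem 3 suggests that the restriction may come from the method. Energies inside the band, and unbounded noise such as Gaussian site matrices at finite $n$, are not covered.
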